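\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\fail}{\mathrm{fail}}

\title{Incentives, Capacity and the Number of Goods\\ in Combinatorial Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a combinatorial assignment market must be before fairness, efficiency and truthtelling become compatible. There are $m$ goods with capacities of order $c$, there is no money, and preferences over bundles are unrestricted. We require envy-freeness up to one object, together with feasibility and Pareto efficiency up to a small constant tolerance. For large $m$ and every $c$ between a constant and $2^{\Omega(m)}$, we construct a market in which every mechanism with these properties, price-based or not, lets some agent at some profile gain $\Omega(\min\{1,m/c\})$ by misreporting. A pseudomarket with slightly personalized prices matches this rate up to a factor logarithmic in the numbers of agents and goods. The same ratio governs dynamic assignment with random arrivals: up to that factor, it is the worst-case share of early agents who must be exempted from the guarantees. The lower bounds use bundles of $\Theta(m)$ goods and preferences with exponentially long descriptions.
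\end{abstract}

\section{Introduction}

Course seats, daycare places and landing slots are handed out in bundles and without money. In such problems no fair mechanism is both efficient and strategyproof. The accepted compromise is the approximate competitive equilibrium from equal incomes (ACEEI) of \citet{budish}. It is envy-free up to one object and nearly efficient, and the gain from manipulating it fades as the market grows \citep{ab}.

The last claim concerns a limit in which the possible preferences, or \emph{types}, stay fixed while agents multiply. Explicit guarantees have the same feature. \citet{ntv23} serve randomly arriving agents at prices computed from the first arrivals, and they assume that each capacity exceeds the number of types. With $m$ goods and unrestricted preferences there are more than $(2^m-1)!$ types. By contrast, capacities of order $\log m$ are enough for a fair and nearly efficient allocation to exist. They are also enough to maximize welfare approximately online \citep{krtv}.

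This paper locates the threshold between these extremes. Call an allocation \emph{sound} if it is envy-free up to one object, and feasible and Pareto efficient up to a small constant tolerance. Let $c$ be the smallest capacity. Our results are worst-case statements over unrestricted preferences.

\begin{enumerate}
\item \emph{Incentives.} For $c$ between a constant and $2^{\Omega(m)}$, there is a market in which every sound mechanism can be manipulated for a gain of $\Omega(\min\{1,m/c\})$ (Theorem~\ref{thm:main}). The mechanism may see all reports, randomize, and dispense with prices.
\item \emph{Strategyproofness in the large.} For $c$ between order $\log m$ and order $m$, a constant gain is available even to an agent who knows only the distribution from which the other reports are independently drawn (Theorem~\ref{thm:main}).
\item \emph{Dynamic assignment.} For $c$ of order at least $\log m$, an online mechanism must exempt an $\Omega(\min\{1,m/c\})$ share of early arrivals, even if nobody lies (Theorem~\ref{thm:online}).
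\end{enumerate}

Theorem~\ref{thm:upper} attains the first and third rates up to a factor logarithmic in the numbers of agents and goods. In the worst case, therefore, a market is large when it has more units of each good than it has goods.

A lower bound of this kind faces two obstacles. Soundness is much weaker than competitive equilibrium, so the argument cannot refer to prices. Also, a constant fraction of every good may be wasted or over-allocated. A mechanism can thus ignore any one report, and indeed any $o(c)$ reports, without losing soundness.

The proof has two steps. First, we show that soundness alone can force a market to run a circuit. Envy-freeness passes scarcity from one good to the next. The signal weakens at each pass, and we use efficiency to restore it. With $O(m)$ goods, the circuit selects a location on a grid of side $2^{\Omega(m)}$. Each agent in a distinguished group dislikes a small random set of locations. The circuit can come to rest only at a location that unusually many of these agents dislike.

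Second, we turn this bias into a manipulation. One resting place is disliked by every type that can occur. With $O(m)$ reports, however, it cannot be told apart from the exponentially many places that all the present agents dislike by coincidence. So the mechanism must pick a location that is bad for the agents \emph{because of what they reported}. An agent who reports a freshly drawn type breaks this link, and is better off.

\subsection{Related literature}

The first relevant strand concerns incentives in large markets \citep{rp,km,ab}. \citet{ntv25} introduce uniform strategyproofness, under which, with high probability, no agent wants to lie. They attain it by rounding the distribution of reported types to a random grid. \citet{nguyen} finds a sharp capacity threshold under polymatroid constraints. He also shows that, beyond polymatroids, mechanisms that are \emph{exactly} ordinally efficient and envy-free can remain manipulable at all capacities. We allow a constant tolerance, so the gains do vanish, and we determine how fast.

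The second strand learns prices from a sample. \citet{awy} do so for online linear programs, and \citet{hsu} prove uniform convergence of demand for buyers with money. Our dynamic model and the two-phase design of our online mechanism are those of \citet{ntv23}. Noisy selection as a source of approximate truthfulness is due to \citet{mt}, and was applied to equilibria by \citet{ckrw}. Our upper bounds combine these methods with a small family of price systems.

The third strand supplies tools for the lower bound. \citet{opr} embed circuits in ACEEI, and \citet{tv} derive computational hardness from envy-freeness and efficiency in matching with cardinal utilities. Our treatment of ambiguous signals follows the purification idea of \citet{dfhm}. Hiding the end of a path in a vector field goes back to \citet{hpv}, \citet{pap} and \citet{cd}. The device of exponentially many locations, some of which every sampled agent misses, appears in \citet{feldman}. The fresh-report deviation mirrors the proof that stable algorithms generalize \citep{bnsssu}. Our bounds place no limit on computation.

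\section{Model}

A \emph{market} consists of $n$ agents and $m$ goods with integer capacities $c_1,\dots,c_m$. A \emph{bundle} is a set of goods, which we also view as a vector in $\{0,1\}^m$. An agent's \emph{type} is a set of acceptable bundles together with a strict ranking of them. The empty bundle is the worst acceptable bundle, and unacceptable bundles rank below it. Every such type is allowed. An \emph{allocation} gives each agent $i$ an acceptable bundle $x_i$. The \emph{consumption} of a good is the number of agents who receive it.

A \emph{mechanism} $\Phi$ for a market maps each profile of reported types to a random allocation. We define $\gain(\Phi)$ as the largest amount by which any agent, at any profile, can raise by misreporting the probability of receiving some given bundle or a better one. Equivalently, it is the largest increase in expected utility, over utility functions with values in $[0,1]$ that weakly respect her true ranking. The \emph{interim gain} is defined in the same way, except that the other reports are independent draws from a common distribution, and we take the supremum over distributions. It is at most $\gain(\Phi)$.

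In the dynamic problem the agents arrive in uniformly random order. An \emph{online mechanism} knows the market and assigns each bundle irrevocably on arrival. Given $\beta$ with $\beta n$ an integer, the first $\beta n$ agents are \emph{early} and the others are \emph{late}.

\section{Sound allocations}

Fix an allocation. An \emph{improving trade} gives each member $i$ of a nonempty set of agents a bundle $y_i\succ_i x_i$. Let $R_j$ be the number of members who acquire good $j$, and let $G_j$ be the number who give it up.

\begin{definition}\label{def:sound}
An allocation is \emph{$\eps$-sound} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item The consumption of each good $j$ is at most $(1+\eps)c_j$.
\item For all agents $i$ and $i'$, agent $i$ weakly prefers $x_i$ to some bundle obtained by deleting at most one good from $x_{i'}$.
\item There is no improving trade in which every good $j$ either satisfies $R_j\le(1-\eps)G_j$ or has consumption at most $(1-\eps)c_j$ after the trade.
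\end{enumerate}
\end{definition}

Part (ii) is envy-freeness up to one object. Part (iii) excludes only those improvements that survive the loss of an $\eps$ fraction of every scarce good that changes hands. It follows from Pareto efficiency with respect to the larger of realized consumption and $(1-\eps)c_j$. Soundness becomes weaker as $\eps$ grows.

Let $\fail_\eps(\Phi)$ be the largest probability, over reported profiles, that the output of $\Phi$ is not $\eps$-sound for the reports. The \emph{late allocation} is $\eps$-sound if Definition~\ref{def:sound} holds for the late agents alone, with the original capacities.

\subsection{Properties of sound allocations}

Competitive allocations are sound, even when prices differ slightly across agents.

\begin{proposition}\label{prop:sound}
Let $0\le\delta\le\min\{\eps,1/n\}$ and $p\ge0$. Suppose each agent $i$ receives her favorite bundle within budget $b_i$ at prices $p^i$, where $p\le p^i\le(1+\delta)p$, and that $(1+\delta)(1-1/m)b_{i'}\le b_i$ for all $i,i'$. Suppose the consumption of each good $j$ is at most $(1+\eps)c_j$, and exceeds $(1-\eps)c_j$ whenever $p_j>0$. Then the allocation is $\eps$-sound.
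\end{proposition}

Three consequences follow with $\delta=0$. First, an ACEEI with budgets in $[1-1/m,1]$ is $\eps$-sound if its clearing error in each good $j$ is below $\eps c_j$. Second, consider the dynamic equilibrium (DACEEI) of \citet{ntv23}, whose parameters $\eps_b,\eps_n,\eps_f$ bound the budget perturbation, the early share and the relative clearing error. Its late allocation is $\eps$-sound if $\eps_b<1/m$ and $\eps_n,\eps_f\le\eps/4$.

Third, sound allocations exist at every profile once capacities exceed a constant times $\eps^{-2}\log(2m)$. Theorem~1 of \citet{ntv23} gives prices and random budgets in $[1-1/m,1]$ that clear any given capacities in expectation. Apply it to the capacities $\lfloor(1-\eps/2)c_j\rfloor$, draw the budgets independently, and use Lemma~\ref{lem:chernoff}. So at these capacities our lower bounds do not stem from a failure of existence.

\section{Implementation of sound allocations}

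We first give a family of price systems and two mechanisms that use it. We then state the main results, which show that no mechanism does much better.

\subsection{Staggered prices}\label{sec:prices}

Fix $\eps\in(0,1)$. Let $\delta=\eps/(mn)$ and $\Lambda=\lceil(20m/\delta)^2\rceil$, and define the price levels $P_\ell=3(1+\delta)^{\ell-\Lambda}$ for $0\le\ell\le\Lambda$. Give the agents distinct \emph{offsets} in $\{0,\dots,n-1\}$. A \emph{price system} is a vector $k\in\mathcal K=\{0,\dots,n\Lambda\}^m$. Under $k$, good $j$ is free if $k_j=0$. Otherwise it costs the agent with offset $o$ the amount $P_{\lfloor(k_j+o)/n\rfloor}$. A price rise thus reaches the agents one at a time.

All agents have the same budget $b$. Let $D_j(k)$ be the number of agents whose favorite affordable bundle contains $j$. Given targets $\bar c_j>0$, the \emph{error} of $k$ is the least $e\ge0$ such that $D_j(k)\le\bar c_j+e$ for all $j$, and $D_j(k)\ge\bar c_j-e$ whenever $k_j>0$.

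\begin{proposition}\label{prop:prices}
There is a budget $b\in(1,2)$, depending only on $m,n,\eps$, such that for every profile, all offsets and all positive targets, some price system has error at most $m$.
\end{proposition}

\subsection{The mechanisms}

Let $c=\min_jc_j$. If $c\ge n$, everyone can have her favorite bundle, so assume $c<n$.

The \emph{static mechanism} uses fixed offsets and the targets $\bar c_j=c_j-\eps c/2$. For each $k\in\mathcal K$ it draws an independent exponential variable $\xi_k$ with rate $\nu=4\log(n|\mathcal K|)/(\eps c)$. It selects a $k$ that minimizes the error minus $\min\{\xi_k,\eps c/4\}$. Each agent receives her favorite affordable bundle.

The \emph{online mechanism} assigns the offsets uniformly at random and uses the targets $\bar c_j=(1-\eps/2)c_j$. Early agents choose in turn from a stock of $\lfloor\beta c_j\rfloor$ units of each good. Let $\hat D_j(k)$ be their demand under $k$ divided by $\beta$. The mechanism selects a $k$ such that $\hat D_j(k)\le\bar c_j+\eps c_j/20$ for all $j$, and $\hat D_j(k)\ge\bar c_j-\eps c_j/20$ whenever $k_j>0$. If there is none, it selects any $k$. Each late agent receives her favorite affordable bundle of goods still in stock.

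\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold in every market and for every $\eps\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\eps c>4m$, the static mechanism never exceeds a capacity, is always $\eps$-sound, and has gain at most $Cm\log(2mn/\eps)/(\eps c)$.
\item The online mechanism never exceeds a capacity and is strategyproof for every realization of its randomness. If $Cm\log(2mn/\eps)/(\eps^2c)\le\beta\le\eps/8$, its late allocation is $\eps$-sound with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

Both mechanisms search an exponentially large set. We make no claim about their running time.

\subsection{Limits on all mechanisms}

Let $\eps_0=10^{-7}$. The next theorem is the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa>0$ and $C$ with the following property. For every $m\ge C$ and every $c$ with $C\le c\le2^{\kappa m}$, there is a market with $m$ goods, capacities in $[c,Cc]$ and at most $Cmc$ agents in which every mechanism $\Phi$ satisfies
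\[
\gain(\Phi)+\fail_{\eps_0}(\Phi)\ \ge\ \kappa\min\{1,m/c\}.
\]
If $C\log m\le c\le\kappa m$, the inequality holds with the interim gain in place of the gain.
\end{theorem}

For $c>4m/\eps_0$, Theorem~\ref{thm:upper}(a) matches this bound in the same market up to a factor $O(\log(mc))$. Theorem~\ref{thm:main} also applies to exactly strategyproof mechanisms, which must fail to be sound with probability $\Omega(\min\{1,m/c\})$ at some profile.

\begin{theorem}\label{thm:online}
There are absolute constants $\kappa>0$ and $C$ with the following property. For every $m\ge C$ and $c\ge C\log m$, there is a market with $m$ goods, capacities in $[c,Cc]$ and at most $Cmc$ agents in which the following holds. For every online mechanism and every $\beta\le\kappa\min\{1,m/c\}$, there is a profile at which the late allocation is $\eps_0$-sound with probability less than $1/2$.
\end{theorem}

In particular, for $\eps_b<1/m$ and sufficiently small $\eps_n$ and $\eps_f$, any general guarantee of a DACEEI on the unrestricted domain needs capacities $\Omega(m/\eps_n)$.

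\section{Conclusion}

With unrestricted preferences, the ratio of the number of goods to the capacity measures, up to a logarithm, both the manipulability of sound assignment and the cost of carrying it out online. Both lower bounds have the same cause. A sound outcome may have to be fitted to the particular agents who report.

The results have limits. We have not optimized the constants, and those in the lower bounds are enormous. The hard preferences have exponentially long descriptions, and the agents shown to manipulate come from a group that makes up a $\Theta(1/m)$ share of the market. Our mechanisms use prices that differ across agents by a factor of up to $1+\eps/(mn)$, so they do not produce an exact ACEEI or DACEEI. It would be interesting to obtain the same rates with common prices, and to close the logarithmic gap.

\newpage
\appendix
\begin{center}{\bf\huge APPENDIX}\end{center}

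\section{Proofs of Propositions~\ref{prop:sound} and~\ref{prop:prices}}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Part (i) is assumed. For (ii), suppose $x_{i'}$ is nonempty and delete its most expensive good under $p^i$. The rest costs agent $i$ at most $(1-1/m)(1+\delta)b_{i'}\le b_i$, so she does not prefer it to $x_i$.

For (iii), each member of an improving trade has $p^i\cdot y_i>b_i\ge p^i\cdot x_i$. Cancelling the goods she keeps gives $(1+\delta)\,p\cdot(y_i\setminus x_i)>p\cdot(x_i\setminus y_i)$. Summing over members,
\begin{equation}\label{eq:trade}
(1+\delta)\sum_jp_jR_j>\sum_jp_jG_j.
\end{equation}
Suppose the trade is of the excluded kind, and let $p_j>0$. Either $R_j\le(1-\eps)G_j$, or the consumption of $j$ falls, in which case $R_j\le G_j-1\le(1-1/n)G_j$. In both cases $(1+\delta)R_j\le G_j$, which contradicts \eqref{eq:trade}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prices}]
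There are at most $(\Lambda+2)^m$ sums of at most $m$ price levels. The choice of $\Lambda$ gives $(1+\delta)^\Lambda\ge e^{200m^2/\delta}>6m(\Lambda+2)^m$, that is, $2mP_0(\Lambda+2)^m<1$. Hence some $b\in(1,2)$ is at distance more than $mP_0$ from all these sums. With this budget, charging $P_0$ for the free goods changes nobody's set of affordable bundles. We may therefore compute demand from the prices $P_{\lfloor(k_j+o)/n\rfloor}$ even when $k_j=0$. Raising $k_j$ by one then changes the prices of exactly one agent. So on the vertices of any unit cube of $\mathcal K$, all but at most $m$ agents have constant demand.

Extend $D$ multilinearly on each unit cube to $[0,n\Lambda]^m$. By Brouwer's theorem, the map that projects $z+D(z)-\bar c$ onto this box has a fixed point $z$. If $z_j=n\Lambda$, good $j$ costs $3>b$ and $D_j(z)=0<\bar c_j$, which is impossible at a fixed point. Hence $D_j(z)\le\bar c_j$ for all $j$, with equality when $z_j>0$. Let $k=\lfloor z\rfloor$. Then $|D_j(k)-D_j(z)|\le m$, and $k_j>0$ implies $z_j>0$.
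\end{proof}

\section{A concentration inequality}

We use the standard Chernoff bound. It extends to sampling without replacement by Theorem~4 of \citet{hoeffding}.

\begin{lemma}\label{lem:chernoff}
Let $S$ be a sum of independent variables in $[0,1]$, or the sum of a uniform sample without replacement from a list of numbers in $[0,1]$. If $\E S\le M$ and $0<\gamma<1$, then $\Pr[|S-\E S|\ge\gamma M]\le2e^{-\gamma^2M/3}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}

Note that $\log|\mathcal K|=O(m\log(2mn/\eps))$. Every price system meets the conditions on prices and budgets in Proposition~\ref{prop:sound}, with $p$ the coordinatewise minimum of the agents' prices.

\begin{proof}[Proof of part (a)]
By Proposition~\ref{prop:prices}, the selected system has error at most $m+\eps c/4<\eps c/2$. So consumption is below $c_j$, and it exceeds $(1-\eps)c_j$ for priced goods. Proposition~\ref{prop:sound} gives soundness.

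Fix a profile. With probability at least $1-1/n$, no $\xi_k$ exceeds $\eps c/4$. For every real $a$ we have $\Pr[\xi_k>a+2]\ge e^{-2\nu}\Pr[\xi_k>a]$. Condition on the other variables, apply this inequality, and sum over $k$. It follows that, without the truncation, the winner leads every other system by more than $2$ with probability at least $e^{-2\nu}$. One report changes each error by at most $1$. So with probability at least $1-2\nu-1/n$, no agent can change the selected system, and every agent already has her favorite affordable bundle. The gain is at most $2\nu+1/n$, and $1/n<1/c$.
\end{proof}

\begin{proof}[Proof of part (b)]
Each agent gets her favorite bundle from a set that does not depend on her report, and only goods in stock are assigned. This proves the first sentence.

The assignment of offsets to agents is independent of the arrival order, so we may fix it. Let $\gamma=\eps/40$. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least $1-1/n$,
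\[
|\hat D_j(k)-D_j(k)|\le\gamma\max\{c_j,D_j(k)\}\qquad\text{for all }j\text{ and }k.
\]
Assume this event. Since $m\le\gamma c$, the system from Proposition~\ref{prop:prices} passes the mechanism's test. Any $k$ that passes has $D_j(k)\le c_j$, because otherwise $\hat D_j(k)>(1-\gamma)c_j$. Thus $D_j(k)\le\bar c_j+3\gamma c_j\le(1-\beta)c_j$, so no late agent is constrained by the stock. The early demand under $k$ is at most $\beta c_j$. So for priced goods, late consumption is at least $\bar c_j-3\gamma c_j-\beta c_j>(1-\eps)c_j$. Apply Proposition~\ref{prop:sound} to the late agents.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:online}}

Throughout, $\eps=\eps_0$, and $u$ is a multiple of $20$ that exceeds a large absolute constant. Agents come in groups with stated nominal sizes. A population is \emph{regular} if every group's size is within a factor $1\pm\eps$ of its nominal size. In Steps 1--4 we fix a regular population and an $\eps$-sound allocation.

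We describe a type by a \emph{value function} that is nondecreasing under inclusion and vanishes on the empty bundle. The acceptable bundles are the empty one and those of positive value. They are ranked by value, then by having fewer goods, then by a fixed order. Soundness has three consequences.

\begin{enumerate}[label=(S\arabic*)]
\item No agent has a good whose removal leaves her value unchanged.
\item No agent can raise her value by adding goods $j$ whose consumption is at most $(1-\eps)c_j-1$.
\item Each agent values her bundle at least as much as any other agent's bundle with some suitable good, or no good, deleted.
\end{enumerate}

Here (S1) and (S2) are part (iii) for trades with one member, and (S3) is part (ii).

\subsection{Step 1: Gates}

A good is \emph{open} if its consumption is at most $0.9$ times its capacity, so (S2) applies to open goods. A \emph{station} is a set of seven goods of equal capacity. It is \emph{open} if all its goods are open. Its \emph{level} $\lambda$ is $8$ if it is open. Otherwise its level is the largest number of its goods in any one agent's bundle. A station is \emph{shut} if $\lambda\le3$. A bundle \emph{holds} a station if it contains at least four of its goods. Thus nobody holds a shut station.

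A gate reads some input stations and has its own output station $B$ of capacity $10u$. It has $200u$ \emph{drivers} and possibly $u$ \emph{watchers}. The only other agents who value $B$ will be one group of size $4u$. By (S1), therefore,
\begin{equation}\label{eq:open}
B\text{ is open if at most }3u\text{ drivers have goods of }B.
\end{equation}

A \emph{threshold gate} $T_h$, for $h\in\{4,5,6,7\}$, has one input $A$ and no watchers. A driver's value is $8$ if she has at least $h$ goods of $A$. Otherwise it is her number of goods of $B$.

\begin{lemma}\label{lem:threshold}
The output of $T_h$ is open if $\lambda(A)>h$, and shut if $\lambda(A)<h$.
\end{lemma}

\begin{proof}
If $\lambda(A)>h$, every driver has value $8$, by (S2) if $A$ is open and by (S3) otherwise. By (S1) no driver has goods of $B$, and \eqref{eq:open} applies. If $\lambda(A)<h$, no driver has value $8$. At most $70(1+\eps)u$ units of $B$ are consumed, so some driver has value $0$. By (S2), $B$ is not open. By (S3), nobody has two goods of $B$.
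\end{proof}

A \emph{key gate} has a family of \emph{keys}, each a nonempty set of input stations. Each driver assigns every key a nonnegative \emph{bonus} and \emph{marks} some of the keys. Her value for a bundle $x$ is the maximum, over keys all of whose stations $x$ holds, of
\[
1+\text{bonus}+\begin{cases}|x\cap B|&\text{if she marks the key,}\\0&\text{otherwise.}\end{cases}
\]
Her value is $0$ if there is no such key. A watcher's value is $|x\cap B|+|x\cap J|/(|J|+1)$, where $J$ is the set of all input goods. A key is \emph{available} if none of its stations is shut, and \emph{open} if all of them are open. Any key that an agent holds is available.

\begin{lemma}\label{lem:key}
Suppose each driver's bonuses on available keys differ by at most $1$.
\begin{enumerate}[label=(\alph*)]
\item If at most $3u$ drivers mark some available key, then $B$ is open.
\item If some key is open and at least $100u$ drivers mark all available keys, then $B$ is shut.
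\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (S1) and \eqref{eq:open}. For (b), suppose $B$ is not shut. A watcher then has at least three goods of $B$, by (S2) if $B$ is open and by (S3) otherwise. By (S2) she also has every good of the open key. After any one deletion, her bundle still holds this key and contains two goods of $B$. By (S3), each of the $100u$ drivers has value at least $3$ plus her bonus for the open key. Without a good of $B$, her value would be at most $2$ plus that bonus. So at least $100u$ units of $B$ are consumed, which violates feasibility.
\end{proof}

Take a single key consisting of all inputs, marked by every driver, with bonus $0$. The output is shut if all inputs are open, and open if some input is shut. We call this gate NAND, or NOT when it has one input.

\subsection{Step 2: Restoring the signal}

A gate has many more drivers than its output can serve, so gates cannot yet be chained. An \emph{amplifier} reads a gate's output $A$ using only $4u$ agents. Its own output station $B$ has capacity $1000u$ and may be an input to at most four gates.

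Let $r=40000$ and $L=40r$, so that $\eps<1/(4L)$. The amplifier has its own $r$ goods called \emph{tickets} and $50rL^2$ goods called \emph{coins}, each of capacity $u$. It has four groups of agents.

\begin{itemize}
\item There are $H=50rLu$ \emph{hoarders}. A hoarder's value is her number of coins.
\item There are $u/20$ \emph{watchers}. A watcher's value is her number of coins plus $1/(r+1)$ times her number of tickets.
\item There are $4u$ \emph{relays}. A relay's value is $3$ if she holds $A$; otherwise $2$ if she has all the tickets; otherwise $1$ if she has at least $L-1$ coins; and otherwise $0$.
\item There are $ru/2$ \emph{drivers}. A driver's value is $9$ if she has at least $L+2$ coins; otherwise $8$ if she has a ticket and at least $L-2$ coins; and otherwise her number of goods of $B$.
\end{itemize}

\begin{lemma}\label{lem:amp}
If $A$ is open, so is $B$. If $A$ is shut, so is $B$.
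\end{lemma}

\begin{proof}
\emph{Coins.} The total coin capacity is $LH$. If someone had $L+2$ coins, every hoarder would have at least $L+1$ by (S3). This is infeasible, since $(1-\eps)(L+1)>(1+\eps)L$. So no driver has value $9$.

Each coin is lacked by some hoarder, so by (S2) its consumption is at least $(1-2\eps)u$. At most $(1+\eps)(H+ru)$ agents have coins, and
\[
(L-1)(1+\eps)(H+ru)<(1-2\eps)LH.
\]
Hence someone has at least $L$ coins. By (S3), every hoarder and watcher has at least $L-1$ coins, and every relay has value at least $1$.

\emph{Suppose $A$ is open.} Every relay has value $3$ and so has no ticket. Each driver has at most one ticket. Total ticket consumption is therefore below $0.6ru$, and at least two tickets are open. A watcher has both of them by (S2). After any one deletion, her bundle contains a ticket and $L-2$ coins. So every driver has value $8$ and has no good of $B$. The consumption of each good of $B$ is then at most $4\cdot201(1+\eps)u\le900u$, and $B$ is open.

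\emph{Suppose $A$ is shut.} No relay has value $3$, and at most $(1+\eps)u$ have value $2$. So at least $2u$ relays have exactly $L-1$ coins and nothing else. As $u$ is large, two of them have the same bundle $x$.

We claim that more than $0.9u$ relays have all the tickets. Suppose not. Call a ticket \emph{tight} if its consumption exceeds $(1-\eps)u-2$. Relays and watchers account for at most $0.96u$ units of any ticket, so at least four drivers have each tight ticket. Choose four for each. Every chosen driver has exactly one ticket and $L-2$ coins.

The two relays and the chosen drivers have at most $(4r+1)L$ distinct coins among them. At most $5rLu=H/10$ hoarders have any of these coins. Among the remaining hoarders, choose two with the same bundle, and fix a set $z$ of $16r$ coins in that bundle. Consider the following trade.

\begin{itemize}
\item Both relays give up $x$ and acquire all the tickets. Their values rise from $1$ to $2$.
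\item Each chosen driver gives up her ticket and acquires four coins of $z$, with no coin used twice. Her value rises from $8$ to $9$.
\item Both hoarders give up $z$. They acquire disjoint subsets of $x$ of size $16r+1$, which is possible since $32r+2\le L-1$. Their values rise by $1$.
\end{itemize}

Every coin and every tight ticket has $R_j\le G_j/2$. Every other ticket ends with consumption at most $(1-\eps)u$. This contradicts part (iii) of soundness and proves the claim.

It follows that at most $(0.1+\eps)ru$ drivers have a ticket. More than $15000u$ drivers have none, while at most $7000(1+\eps)u$ units of $B$ are consumed. So some driver has value $0$. By (S2) and (S3), $B$ is shut.
\end{proof}

From now on every gate is followed by its own amplifier, and its ``output'' means the amplified station. Lemmas~\ref{lem:threshold} and~\ref{lem:key} hold for these outputs. They are implications about one fixed allocation, so the gates may be wired in cycles.

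\subsection{Step 3: Encoding a position}

A \emph{dial} with $d$ digits starts from a control station $A_1$. For $1\le\ell\le d$, define the stations
\[
W_\ell^1=T_5(A_\ell),\qquad W_\ell^0=\mathrm{NOT}(T_6(A_\ell)),
\]
and for $\ell<d$ define
\[
A_{\ell+1}=\mathrm{NOT}\bigl(\mathrm{NAND}\bigl(T_4(A_\ell),\,\mathrm{NOT}(T_7(A_\ell))\bigr)\bigr).
\]
A string $g\in\{0,1\}^d$ encodes the integer whose $\ell$-th most significant binary digit is $g_1\oplus\dots\oplus g_\ell$. This is the Gray code for the \emph{positions} $0,\dots,M$, where $M=2^d-1$. The position is \emph{available} if none of the stations $W_\ell^{g_\ell}$ is shut, and \emph{open} if all of them are open.

\begin{lemma}\label{lem:dial}
Some position is open. The available positions are one integer or two consecutive integers. If $A_1$ is shut, only $0$ is available. If $A_1$ is open, only $M$ is available.
\end{lemma}

\begin{proof}
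Write $\lambda=\lambda(A_\ell)$. Station $W^1_\ell$ is open if $\lambda\ge6$ and shut if $\lambda\le4$. Station $W^0_\ell$ is open if $\lambda\le5$ and shut if $\lambda\ge7$. So one of the two is always open, and one is shut unless $\lambda\in\{5,6\}$. Station $A_{\ell+1}$ is open if $\lambda\in\{5,6\}$, and it is shut if $A_\ell$ is open or shut.

Consequently, a shut $A_\ell$ forces the digits from $\ell$ on to be $00\cdots0$, and an open $A_\ell$ forces them to be $10\cdots0$. Taking $\ell=1$ proves the last two claims. If several positions are available, let $\ell$ be the first digit for which neither station is shut. The later digits, if any, are forced to be $10\cdots0$. The two encoded integers then share their first $\ell-1$ binary digits and continue with $01\cdots1$ and $10\cdots0$. They are consecutive.
\end{proof}

\subsection{Step 4: The market}

Take two dials, for the two coordinates of the grid $\{0,\dots,M\}^2$. The control station of each dial is the output of a key gate. Both of these gates have one key for each grid point, consisting of the $2d$ stations that encode its coordinates. We call their drivers \emph{navigators}. There are nominally $200u$ horizontal and $200u$ vertical navigators.

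No station is an input to more than four gates. The market has $O(d)$ goods, $O(du)$ agents and capacities in $[u,1000u]$. We take $d=\lfloor m/C_1\rfloor$ for a large constant $C_1$, and add unwanted goods of capacity $u$ to reach $m$ goods. The number of agents $n$ is the sum of the nominal group sizes.

It remains to specify the navigators' marks and bonuses. Let $N=\lfloor2^{d/2}\rfloor$, and let $Q$ be an integer with $10\le Q\le2^{d/2}/8$. For $0\le v\le N$, let $I_v$ be the interval of length $10$ that starts at $4Q(v+1)$. These intervals lie in $(0,M)$, and any number is within distance $Q$ of at most one of them. Let $\rho_v$ be the function that equals $0$ to the left of $I_v$, equals $1$ to its right, and is linear on it.

Let $\mu:\{1,\dots,N\}\to\{0,\dots,N\}$ be an injection, and let $w^*$ be the value it misses. For $K\subseteq\{1,\dots,N\}$, define the angle, measured in full turns,
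\[
\phi_K(x,y)=\frac18+\frac{\rho_0(x)}4+\sum_{v=1}^N\rho_v(x)\rho_v(y)-\sum_{v\in K}\rho_{\mu(v)}(x)\rho_v(y).
\]
Write $\phi$ for the case $K=\{1,\dots,N\}$. An angle $\alpha$ points \emph{right} if $\cos2\pi\alpha>0$ and \emph{left} otherwise. It points \emph{up} if $\sin2\pi\alpha>0$ and \emph{down} otherwise.

The \emph{blind set} of $K$ consists of the grid points $(x,y)$ such that $x\in I_w$ for some $w\notin\mu(K)$, or $y\in I_v$ for some $v\in\{1,\dots,N\}\setminus K$. Outside this set, $\phi_K-\phi$ is an integer. Every blind set contains all points with $x\in I_{w^*}$.

Each navigator has a set $K$. A horizontal navigator marks the points where $\phi_K$ points left, and a vertical navigator marks those where it points down. Her bonus $h_K(z)$ at a point $z$ is the smaller of $Q$ and the $\ell_\infty$ distance from $z$ to her blind set. Her type depends on $\mu$ only through the restriction $\mu|_K$.

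Let $P$ be the set of available grid points. By Lemma~\ref{lem:dial}, it has $\ell_\infty$ diameter at most $1$ and contains a point whose key is open. So the hypothesis on bonuses in Lemma~\ref{lem:key} holds. By (S2), every navigator holds the key of some point of $P$.

\begin{lemma}\label{lem:blind}
For any $\mu$ and any choice of the navigators' sets, more than $3u$ navigators have a blind set that meets $P$.
\end{lemma}

\begin{proof}
Suppose not. Then all but at most $3u$ navigators mark the points of $P$ according to $\phi$. By Lemmas~\ref{lem:key} and~\ref{lem:dial}, if $\phi$ points right throughout $P$, then $P$ lies on the edge $x=M$. In the same way, pointing left, up or down throughout $P$ puts $P$ on the edge $x=0$, $y=M$ or $y=0$, respectively.

On $x=0$ we have $\phi=1/8$, which points right. On $x=M$ we have $\phi=3/8$, which points left. So the horizontal direction is not constant on $P$.

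A unit step in either coordinate changes at most one of the functions $\rho_v$, by at most $1/10$, and the coefficient of that function in $\phi$ lies in $[-1,1]$. So $\phi$ varies by at most $1/5<1/4$ on $P$. Since the horizontal direction changes, the vertical direction is constant on $P$. It is not down, because $\phi\in[1/8,3/8]$ on $y=0$. Hence it is up, and $P$ consists of two adjacent points of the edge $y=M$. One points right and the other left, so at both points $\phi$ is within $1/10$ of $1/4$ modulo $1$. On this edge,
\[
\phi(x,M)=\tfrac18-\tfrac34\rho_0(x)+\rho_{w^*}(x).
\]
If $x\notin I_{w^*}$, this lies in $[-5/8,1/8]$ modulo $1$, at distance at least $1/8$ from $1/4$. So the points of $P$ have $x\in I_{w^*}$. They then lie in every blind set, a contradiction.
\end{proof}

\subsection{Step 5: A fresh type rarely dislikes the location}

Let $q=1/1200$, and draw $\mu$ uniformly at random. A \emph{random set} contains each element of $\{1,\dots,N\}$ independently with probability $1-q$, independently of $\mu$.

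\begin{lemma}\label{lem:fresh}
Let $d$ be large and $s\le d/30$. Let $K,K_1,\dots,K_s$ be independent random sets. Let $\zeta$ be a grid point computed from $\mu|_{K_1},\dots,\mu|_{K_s}$ and independent randomness. Then $\Pr[h_K(\zeta)<Q]\le3q$.
\end{lemma}

\begin{proof}
Given the $s$ restrictions, $\mu$ is uniform among the injections that extend them. So $w^*$ is uniform among the $1+Y$ values that they miss, where $Y$ is binomial with parameters $N$ and $q^s$. The first coordinate of $\zeta$ is within distance $Q$ of at most one interval $I_w$. The probability that $w=w^*$ is at most
\[
\E\frac1{1+Y}\le\frac1{(N+1)q^s}\le2^{-d/2}\,1200^{d/30}\le q.
\]
The second coordinate is within distance $Q$ of at most one interval $I_v$. Apart from the event $w=w^*$, we can have $h_K(\zeta)<Q$ only if $K$ omits $\mu^{-1}(w)$ or omits $v$. Since $K$ is independent of $(\mu,\zeta)$, this has probability at most $2q$.
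\end{proof}

\subsection{Step 6: Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
a=\min\{\lceil c/20\rceil,\lfloor d/480000\rfloor\},\qquad t=\lceil c/(20a)\rceil,\qquad u=20at,\qquad Q=7200t.
\]
Then $c\le u\le3c$ and $1/t=\Omega(\min\{1,m/c\})$. For small $\kappa$, the bound $c\le2^{\kappa m}$ gives $Q\le2^{d/2}/8$. Let $f=\fail_\eps(\Phi)$. We may assume $f\le1/4000$.

Give every group its nominal size. Split the navigators into $s=8000a\le d/60$ \emph{families} of $t$ agents, each family wholly horizontal or wholly vertical. Draw $\mu$, and give each family an independent random set. Define the \emph{location} $\zeta$ of an outcome as the first available point, in a fixed order, if the allocation is sound for the reports, and as $(0,0)$ otherwise. The location is computed from the reports and the mechanism's randomness.

If everyone is truthful and the allocation is sound, Lemma~\ref{lem:blind} shows that more than $3u$ of the $400u$ navigators have bonus at most $1$ at $\zeta$. Averaging over families, each with its own set $K$,
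\begin{equation}\label{eq:truth}
\operatorname{avg}\E\,h_K(\zeta)\le Q-(1-f)\tfrac3{401}(Q-1)\le(1-\tfrac1{200})Q.
\end{equation}
Suppose instead that one whole family reports a new independent random set $K'$. Its true set $K$ then plays no part in the reports, and Lemma~\ref{lem:fresh} gives
\begin{equation}\label{eq:lie}
\E\,h_K(\zeta)\ge(1-3q)Q=(1-\tfrac1{400})Q.
\end{equation}
So for some family, this joint change raises $\E\,h_K(\zeta)$ by at least $Q/400$. Change its members' reports one at a time. At some step, the change by a single agent raises $\E\,h_K(\zeta)$ by an amount $\Delta\ge Q/(400t)=18$.

Let this agent's utility be her true value divided by $Q+8$. It lies in $[0,1]$ and weakly respects her ranking. In a sound allocation she holds the key of some point of $P$, and of no point outside $P$, whether she reports $K$ or $K'$. So her true value lies between $h_K(\zeta)$ and $h_K(\zeta)+9$. Reporting $K'$ therefore raises her expected utility by at least
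\begin{equation}\label{eq:gain}
\frac{\Delta-9}{Q+8}-2f\ \ge\ \frac1{801t}-2f.
\end{equation}
Some realization of $\mu$ and of the random sets does at least as well. This fixes a profile and a misreport, and proves the first claim.

For the interim claim, take $\kappa$ so small that $c\le\kappa m$ implies $t=1$. Let $F_\mu$ be the distribution on types that picks a group with probability proportional to its nominal size, and gives a navigator an independent random set. Draw $\mu$, and then draw $n$ types independently from $F_\mu$. By Lemma~\ref{lem:chernoff}, the population is irregular with probability at most $O(m)e^{-\Omega(u)}$.

For each navigator, consider the expected gain from unilaterally reporting a new random set, and sum these gains. Condition on a regular assignment of agents to groups. There are between $399u$ and $401u\le d/30$ navigators, so \eqref{eq:truth} and \eqref{eq:lie} still hold. The average of $\Delta$ over navigators is thus at least $18$. By \eqref{eq:gain}, the sum of gains is at least $399u(1/801-2f)\ge u/4$. For an irregular assignment, the sum is at least $-n=-O(mu)$. Since $u\ge C\log m$, the expected sum is at least $u/5$.

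The expected number of navigators is $400u$. So for some $\mu$, some agent, some true type and some misreport, the expected gain against independent draws from $F_\mu$ is at least $1/2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Use the market of Step 4 with $u=20\lceil c/20\rceil$ and $Q=10$. Draw $\mu$, and draw the arriving types independently from $F_\mu$. Given the multiset of types, their order is uniform. It therefore suffices to bound the probability of success in this experiment.

Take $\kappa\le\eps/2$ sufficiently small. With probability at least $0.9$, the late population is regular and at most $d/30-1$ navigators are early. The first statement follows from Lemma~\ref{lem:chernoff}. The second follows from Markov's inequality, since the expected number of early navigators is $400\beta u=O(\kappa m)$. Condition on any such assignment of arrival times to groups.

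Let $\zeta$ be the first point whose key is held by the first late navigator, or $(0,0)$ if she holds no key. As the mechanism is online, $\zeta$ depends on the sets of at most $d/30$ navigators. By Lemma~\ref{lem:fresh}, the expected number of subsequent navigators with $h_K(\zeta)<Q$ is at most $3q\cdot401u$. The probability that there are at least $3u$ of them is at most $401q<0.34$.

If the late allocation is sound, then $\zeta\in P$. By Lemma~\ref{lem:blind}, at least $3u$ subsequent navigators then have $h_K(\zeta)\le1$. So the late allocation is sound with probability at most $0.1+0.34<1/2$.
\end{proof}

\end{document}
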